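# The Phase Transition in Random Workflow Satisfiability: Sharpness, Abrupt Freezing and the Role of the Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Karapetyan, Parkes, Gutin and Gagarin (2019) observed a phase transition (PT) in random instances of the workflow satisfiability problem (WSP), together with a rapid growth in the number of forced variables. They asked how such a PT should be studied when there are two size parameters, the number of steps $k$ and the number of users $n$.

We analyse this PT for $n\ge\sqrt k$ users with independent authorisations whose probabilities are bounded away from zero. Constraints are added one at a time from a fixed non-trivial mixture of user-independent types that satisfy a local condition. The condition holds for not-equals, at-least-$r$ and, when $r\ge2$, at-most-$r$ constraints. With constants independent of $n$, we prove that satisfiability is lost after $\Theta(k)$ constraints, within a window of width $\Theta(\sqrt k)$. The PT is of first order: the fraction of possible constraints violated by every solution rises from near zero to a constant during the last $O(1)$ additions. If all authorisations have the same probability, the position of the PT is the same, up to $o(k)$, for all $\sqrt k\le n\le e^{o(k)}$. We deduce that the generator used by Karapetyan et al., with its constraint counts scaled in proportion, has one common sharp threshold for all $k\le n\le e^{o(k)}$. We do not prove that the threshold density converges.

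## 1. Introduction

Search algorithms in Artificial Intelligence are often compared on random instances drawn near a phase transition (PT), since that is where hard instances tend to occur (Cheeseman, Kanefsky, & Taylor, 1991). The practice relies on the PT being a well-defined feature of the instance distribution. Most proofs of this concern problems in which each variable has a fixed number of values.

The *Workflow Satisfiability Problem* (WSP) is of a different kind. It asks for an assignment of $k$ steps to $n$ authorised users that obeys a set of business rules, and $n$ is usually much larger than $k$ (Wang & Li, 2010). If the rules are *user-independent* (UI), the problem is fixed parameter tractable in $k$ (Cohen, Crampton, Gagarin, Gutin, & Jones, 2014).

Karapetyan, Parkes, Gutin and Gagarin (2019) brought PT methods to this setting. Their experiments show a steep fall in the probability of satisfiability. Near the same point, many pairs of steps become forced to have equal users, or forced to have different users. Because $k$ and $n$ vary separately, they ran experiments along one-dimensional *slices* of the $(k,n)$ plane, and left open how these slices should be chosen.

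This paper gives rigorous results on each of these points, for the model defined in Section 3.1. The model has independent authorisations and includes the constraint types of their experiments. Our main contributions are:

1. **Width.** The number of constraints at which satisfiability is lost has variance $\Theta(k)$ and a Gaussian bound on its upper tail, uniformly in $n\ge\sqrt k$ (Theorem 3.1).
2. **Order.** Almost no pair of steps is forced until a bounded number of constraints before the end. In the last satisfiable instance, a constant fraction of all possible constraints is violated by every solution (Theorem 3.2).
3. **Dependence on the users.** For a common authorisation probability, all slices with $\sqrt k\le n\le e^{o(k)}$ have asymptotically the same threshold (Theorem 3.3).
4. **The published generator.** Its authorisations are not independent, but it can be compared with our model. When its constraint counts are scaled in proportion and $k\le n\le e^{o(k)}$, it has a sharp threshold, determined by its most widely authorised users (Corollary 3.4).

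The proofs show that, until just before the end, the neighbourhood of a typical step can be reassigned to new users. This needs certain steps further out to share a user. Requiring steps to share a user is the same as merging them, and a merged step can be imitated by many ordinary new steps. We then prove that an instance which cannot absorb new steps is about to become unsatisfiable.

### 1.1 Structure of the paper

Section 2 gives the background, and Section 3 states the model and the results. Section 4 recasts the model in continuous time. Section 5 studies the addition of steps, and Section 6 contains the central estimate. Section 7 derives the width and order of the PT, and Section 8 treats the dependence on the users. Section 9 concludes. A routine estimate is proved in Appendix A.

## 2. Background

This section fixes the terminology and describes the work on which we build.

### 2.1 The WSP

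An instance has $k$ steps and $n$ users. The *list* of a step is the set of users authorised for it. A *plan* assigns a user to every step. Its *pattern* on a set $R$ of steps is the partition of $R$ into *blocks* of steps that have the same user.

A UI constraint $c$ has an ordered *scope* $T_c$ of distinct steps and a *type*, which says which patterns on the scope are allowed. For example, at-most-$r$ allows the patterns with at most $r$ blocks. A plan is *valid* if it respects the lists and satisfies all the constraints. We say that something added to an instance *kills* it if the result has no valid plan.

A set $R$ is *free* if every partition of $R$ is the pattern on $R$ of some valid plan. In a satisfiable instance, a pair $\{x,y\}$ fails to be free exactly when the variable $M_{xy}$ of Karapetyan et al., which records whether $x$ and $y$ share a user, is forced.

### 2.2 Connection with Random Satisfiability and Graph Colouring

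Sharp thresholds were proved for SAT by Friedgut (1999) and for colouring by Achlioptas and Friedgut (1999). Hatami and Molloy (2008) treat further problems on fixed domains. Xu and Li (2000) locate the threshold of a model with growing domains, in which the constraints are random tables. Wilson (2002) showed that the windows of SAT and colouring have at least square-root width, and we use his argument.

A sudden appearance of forced variables was predicted for 3-SAT by Monasson et al. (1999) and observed for colouring by Culberson and Gent (2001). Istrate, Boettcher and Percus (2005) proved a discontinuity for a weaker order parameter, the spine. They also defined the *constraint-based backbone*. For a satisfiable instance this is the set of constraints that would kill it, which is the quantity studied in Theorem 3.2(b).

The closest results are recent. Carenini (2026) resolved the satisfiability conjecture for random SAT, and OpenAI (2026a) gave another proof. OpenAI (2026b, 2026c) showed that the hitting time has linear variance for each clause length of at least three. Zakharov (2026) proved threshold existence for not-all-equal SAT. As Gamarnik (2026) explains, a key step is to delete a variable and replace the shortened clauses by many ordinary ones, a device that goes back to Friedgut. We borrow the replacement device, and the plan of bounding fluctuations through the effect of local changes.

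The comparison used for SAT fails for the WSP. Suppose the steps fall into three groups, and the only restriction is that different groups use different users. Then no number of at-most-3 constraints causes a contradiction, but a single shortened constraint, at-most-2, can. We therefore compare with new *steps* instead of new constraints. We also use the minimal fragment idea of Park and Pham (2024) in Section 6, and a dismantling argument in the spirit of Janson and Thomason (2008) in Section 8.

## 3. Random Workflows and the Main Results

We first define the model and then state the theorems.

### 3.1 The Model

**Definition 3.1.** A type is *separating* if it allows some pattern, and an allowed pattern stays allowed when any one position is moved into a block of its own. A type is *gathering* if, for every position, it allows the two-block pattern in which that position is alone.

Not-equals and at-least-$r$ are separating, and at-most-$r$ is gathering when $r\ge2$. The equals constraint is neither. Some such exclusion is needed, because equals and not-equals constraints collide on a pair with probability bounded away from zero at every positive density.

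We make two assumptions.

**(A1)** There is a fixed finite set of types $\alpha$, with scope sizes $2\le q_\alpha\le q$ and positive weights $w_\alpha$ that sum to 1. Each type is separating or gathering; one that is both is treated as separating. The mixture is *non-trivial*: some type forbids the pattern of singletons, and some type forbids the one-block pattern.

**(A2)** There are $n\ge\sqrt k$ users. User $u$ is authorised for each step with probability $p_u\in[p_0,1]$, where $p_0>0$ is fixed. All these choices are independent.

Constraints are drawn independently of each other and of the lists. Each has type $\alpha$ with probability $w_\alpha$ and a uniformly random scope. Let $W_m$ be the instance with the first $m$ constraints, with $W_m=W_0$ for $m<0$. Let $T$ be the least $m\ge0$ for which $W_m$ is unsatisfiable.

Throughout, $k$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line. They depend only on the types, the weights, $p_0$ and any parameters declared fixed, and never on $n$. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$, and "w.h.p." for "with probability tending to 1".

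### 3.2 The Results

**Theorem 3.1.** *Under (A1) and (A2), $\mathbb ET=\Theta(k)$ and $\operatorname{Var}T=\Theta(k)$. Moreover, $\mathbb P(T=m)\le Ck^{-1/2}$ for every $m$, and*
$$\mathbb P(T\ge \mathbb ET+y)\le Ce^{-cy^2/k}\qquad(0\le y\le k).$$

Let $\varphi_r(W)$ be the fraction of $r$-element sets of steps that are not free in $W$. Thus $\varphi_2$ is the fraction of forced $M$-variables. Among all constraints of the same type as the $T$th one, let $h^*$ be the fraction that would kill $W_{T-1}$, with $h^*=0$ if $T=0$.

**Theorem 3.2.** *Assume (A1) and (A2), and fix $r\ge2$ and $a\ge1$.*

*(a) For every $j\ge1$, we have $\mathbb E\,\varphi_r(W_{T-j})\le C(j^{-a}+k^{-1})$.*

*(b) For every $\varepsilon>0$, we have $\mathbb P(h^*\le\varepsilon)\le C(\sqrt\varepsilon+k^{-1})$.*

*(c) For every $m$, we have $\mathbb E[\varphi_r(W_m);\,T>m]\le Ck^{-1/3}$.*

A constraint with a free scope cannot kill. So (a) and (b) together say that the fraction of killing constraints rises from near zero to a constant within a bounded number of additions. If the fatal constraint is not-equals, then $h^*$ is the fraction of $M$-variables forced to 1. Part (c) shows that satisfiable instances sampled at the 50% point have a vanishing fraction of forced variables. The jump is visible only when time is measured from each instance's own end.

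Let $\mu_k(p)$ be the value of $\mathbb ET$ when $n=k$ and $p_u=p$ for all $u$.

**Theorem 3.3.** *Assume (A1) and fix $p\in(0,1]$. If $\sqrt k\le n\le e^{o(k)}$ and all users have the same authorisation probability $p+o(1)$, then $\mathbb ET=\mu_k(p)+o(k)$.*

The generator $\mathit{WIG}(k,n,e,\gamma)$ used by Karapetyan et al. draws, for each user, a uniform size from $\{1,\dots,\lfloor k/2\rfloor\}$ and then a uniform set of authorised steps of that size. It adds $e$ distinct random not-equals constraints. It also adds $\gamma$ at-most-3 and $\gamma$ at-least-3 constraints on random scopes of size 5.

**Corollary 3.4.** *Let $k\le n\le e^{o(k)}$, let $e/\gamma\to\xi\in(0,\infty)$, and fix $\varepsilon>0$. Define $\mu_k$ using these three types, with weights proportional to $(\xi,1,1)$. Then $\mathit{WIG}(k,n,e,\gamma)$ is w.h.p. satisfiable if $e+2\gamma\le(1-\varepsilon)\mu_k(1/2)$, and w.h.p. unsatisfiable if $e+2\gamma\ge(1+\varepsilon)\mu_k(1/2)$.*

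The density that appears here is the largest one, $1/2$. The annealed estimate of Karapetyan et al. uses the average, $1/4$. Corollary 3.4 is our only claim about the generator itself, since the three theorems require (A2).

## 4. The Process in Continuous Time

In this section we introduce a version of the model in which steps can be added and deleted freely.

A *system* $\mathcal F$ on $m\le3k$ steps has lists as in (A2). On each ordered scope, constraints of type $\alpha$ arrive as an independent Poisson process of rate $w_\alpha/(k(k-1)\cdots(k-q_\alpha+1))$. Let $F_s$ be the instance at time $s$, and let $\theta$ be the time at which it becomes unsatisfiable. For $m=k$ the total rate is 1 and the system runs through $W_0,W_1,\dots$. Hence $\mathbb E\theta=\mathbb ET$ and $\operatorname{Var}\theta=\operatorname{Var}T+\mathbb ET$.

The rates do not depend on $m$. So deleting a set $X$ of steps, with all the constraints that meet it, leaves a system $\mathcal F-X$ on $m-|X|$ steps. This remains true, conditionally, if $X$ is found by an exploration that looks only at constraints meeting $X$.

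The *incidence graph* of a set of constraints joins each constraint to the steps in its scope. Connectivity and cycles refer to this graph.

**Lemma 4.1.** *If every component of a set of constraints has at most one cycle, then some pattern with blocks of size less than $q$ satisfies all these constraints.*

*Proof.* Orient each cycle cyclically and the other edges away from it. In an acyclic component, orient the edges away from some step. Each constraint then has one parent step, and each step is a child of at most one constraint. Make the children of each gathering constraint into a block, and leave all other steps alone. Each gathering constraint sees its parent alone against the rest. Each separating constraint sees only singletons. ∎

**Lemma 4.2.** *There are $K_0=c_0k$ and $K=C_0k$, with constants $0<c_0<1/2$ and $C_0>1$, such that the system on $k$ steps satisfies $\mathbb P(\theta\le2K_0)\le C/k$ and $\mathbb P(\theta>jK)\le e^{-cjk}$ for all integers $j\ge1$.*

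The proof is in Appendix A. From now on we ignore arrivals after time $K$, so every step has a Poisson degree with bounded mean. To *clip* a time is to move it to the nearest point of $[K_0,K]$. Let $\tau=\tau(\mathcal F)$ be $\theta$ clipped. For $m=k$, Lemma 4.2 gives
$$\mathbb E|\theta-\tau|\le C,\qquad \mathbb E(\theta-\tau)^2\le Ck.\tag{1}$$

To obtain tail bounds, we carry a weight $e^{\lambda\tau}$ through the proofs. Here $\lambda\in[0,1]$, and no constant depends on $\lambda$. Let $\Phi_m=\mathbb Ee^{\lambda\tau}$ for the system on $m$ steps, and let $\Phi=\Phi_k$. A new step cannot increase $\tau$. With probability bounded away from zero, independently of the old system, it is isolated and has a non-empty list. Therefore
$$\Phi_{m+1}\le\Phi_m\le C_1\Phi_{m+1}\tag{2}$$
for a constant $C_1$.

Let $h(F)$ be the total rate of the constraints that kill $F$ if $F$ is satisfiable, and 0 otherwise. We use the Mecke formula (Last & Penrose, 2017, Chapter 4). It expresses the expectation of a sum over tuples of Poisson points as an integral against their intensity, with the remaining points distributed as the original process. In particular, if $g(s)\ge0$ is determined by the lists and the arrivals before $s$, then
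$$\mathbb E\int_{K_0}^Kg(s)h(F_s)\,ds=\mathbb E[g(\theta);\,K_0<\theta\le K].\tag{3}$$
The same identity holds for each type of fatal constraint separately.

## 5. Adding Steps to an Instance

We show that, until shortly before the end, an instance can absorb many new steps, even steps with shortened lists.

In Sections 5 and 6, the parameter $\ell$ is at least a large constant and at most $\min(k,1/\lambda)$. We put $N=\lfloor\sqrt\ell\rfloor$.

### 5.1 Fragile Instances

Extend a given instance by $N$ new steps. Give them random lists, and add the random constraints that meet them and arrive by time $K_0$. The instance is *fragile* if this kills it with probability at least $1/4$. Fragility does not depend on the names of the steps, and it is preserved when constraints or steps are added.

**Lemma 5.1.** *For a system on $m$ steps, where $k/2\le m\le k$,*
$$\mathbb E[e^{\lambda\tau};\ \tau-\ell\ge K_0\text{ and }F_{\tau-\ell}\text{ is fragile}]\le2e^{-c\sqrt\ell}\,\Phi_m .$$

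*Proof.* Couple the systems $\mathcal F^j$ on the steps $1,\dots,j$, and put $\tau_j=\tau(\mathcal F^j)$. Let $\sigma_j$ be the first $s\ge K_0$ at which $F^j_s$ is fragile, or $\infty$ if there is none. Then $\sigma_j\le\sigma_{j-1}$. Define
$$f_j(y)=\mathbb E[e^{\lambda\tau_j};\ \sigma_j+y<\tau_j].$$

Fix $s\in[K_0,K]$ and $y\ge0$, and let $\mathcal E_j$ be the event $\sigma_j+y<s$. Suppose that $\mathcal E_m$ holds and $F^m_s$ is satisfiable. With conditional probability at least $1/8$, the instance $F_s^{m+N}$ is unsatisfiable although all the new lists are non-empty. Hence
$$\mathbb P(\mathcal E_m,\ F^m_s\text{ satisfiable})\le8\sum_{j=m+1}^{m+N}P_j.\tag{4}$$
Here $P_j$ is the probability that $\mathcal E_{j-1}$ holds, step $j$ has a non-empty list, $F_s^{j-1}$ is satisfiable and $F_s^j$ is not.

The constraints of $F^j_s$ that contain $j$ are the first $d$ terms of an i.i.d. sequence, where $d$ is an independent Poisson variable with bounded mean. Let $Q_i$ be the probability that $\mathcal E_{j-1}$ holds and the instance is satisfiable with $i$ of these terms but not with $i+1$. Since $\mathbb P(d>i)\le C\,\mathbb P(d=i)$,
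$$P_j=\sum_i\mathbb P(d>i)Q_i\le C\sum_i\mathbb P(d=i)Q_i .$$
The last sum is the probability that $\mathcal E_{j-1}$ holds, $F_s^j$ is satisfiable, and one more random constraint containing $j$ kills it. Replace $\mathcal E_{j-1}$ by the larger event $\mathcal E_j$, which is symmetric in all $j$ steps. Averaging over the choice of the distinguished step gives $P_j\le C\,\mathbb E[h(F_s^j);\mathcal E_j]$.

Multiply (4) by $e^{\lambda s}$, integrate over $s$, and apply (3) on the right. If $\sigma_m+y+w<\tau_m$, then the event on the left of (4) holds for all $s\in(\tau_m-w,\tau_m)$. So there is a constant $C_2\ge1$ such that, whenever $w>0$ and $\lambda w\le1$,
$$f_m(y+w)\le\frac{C_2N}{w}\max_{m<j\le m+N}f_j(y).$$
This derivation is valid for $k/2\le m\le2k$. Take $w=2C_2N\le\ell$ and iterate $i=\lfloor\ell/2w\rfloor$ times, which keeps the number of steps below $2k$. Since $f_j\le\Phi_j\le\Phi_m$, we obtain $f_m(\ell/2)\le2^{-i}\Phi_m$. The event in the lemma implies $\sigma_m+\ell/2<\tau_m$. ∎

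### 5.2 Stars

A *star* on an instance $G$ consists of a new step, its *centre*, and $d$ constraints containing that step. Its *shape* specifies the type of each constraint and the position of the centre in it. The other positions of each constraint are filled by distinct uniformly random steps of $G$, independently for different constraints.

The star has *order* $b\in\{0,\dots,q\}$ if each user $u$ is independently authorised for the centre with probability $p_u^b$. Thus merging $b$ ordinary steps gives a centre of order $b$, and a centre of order 0 admits every user. Put
$$D=\Big\lfloor\frac{\log\ell}{8q\log\log\ell}\Big\rfloor .$$

**Lemma 5.2.** *There is a constant $\beta\in(0,1/10]$ with the following property. Let $G$ be a non-fragile instance with between $k/2$ and $k$ steps. Take at most $\ell^\beta$ independent stars with prescribed shapes and orders, each having at most $qD$ constraints. Together they kill $G$ with probability at most $1/2$.*

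*Proof.* Choose an integer $\kappa$ with $q(1-p_0^q)^{\kappa-1}\le1$. Since $1-p^q\le q(1-p)$, we have $(1-p^b)^\kappa\le1-p$ for $p\in[p_0,1]$ and $b\le q$. Set $\beta=1/(5\kappa+10)$. Let $N_1\ge1$ be the number of stars, and let $N_2=(8N_1)^{\kappa+1}$.

We replace the stars, one at a time, by $N_2$ independent stars of the same shape and of order 1. Consider one replacement, and condition on all the other stars. Given the scopes of the star being replaced, let $\Lambda$ be the set of users that its centre could take in a valid plan if its list were unrestricted. This star kills with probability
$$\rho=\mathbb E\prod_{u\in\Lambda}(1-p_u^b).$$
By Jensen's inequality, a star of order 1 kills with probability $\mathbb E\prod_{u\in\Lambda}(1-p_u)\ge\rho^\kappa$. So the replacements kill with probability at least
$$1-(1-\rho^\kappa)^{N_2}\ge\rho-\frac1{8N_1}.$$
All the replacements together therefore lower the killing probability by at most $1/8$.

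Now consider the $N$ new steps in the definition of fragility, and discard the constraints that contain two or more of them. What remains are independent stars of order 1 with random shapes. Up to reordering its constraints, a given shape with $d\le qD$ occurs with probability at least $e^{-C}c^d/d!\ge\ell^{-1/4}$.

The expected number of trials needed to collect all $N_1N_2$ required shapes is thus at most $N_1N_2\ell^{1/4}\le C\ell^{9/20}\le N/8$. By Markov's inequality, the new steps supply them with probability at least $7/8$. If the original stars killed with probability greater than $1/2$, the new steps would kill with probability greater than $1/4$, and $G$ would be fragile. ∎

## 6. Freeing a Set of Steps

This section shows that imposing any pattern on a few typical steps is hardly more restrictive than deleting them.

Let $R$ be a set of steps in the system $\mathcal F$ on $k$ steps. Put $\overline\tau(R)=\tau(\mathcal F-R)$. Let $\underline\tau(R)$ be the first time at which $R$ is not free, clipped. Then $\underline\tau(R)\le\tau\le\overline\tau(R)$.

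### 6.1 Exploring the Neighbourhood

Fix a depth $t\ge1$. To *expand* a step is to reveal the constraints that contain it and have not been revealed before. The other steps in these constraints are its *children*.

We expand the steps of $R$, which form level 0, and then those of levels $1,\dots,t$. Finally, we expand those children of level-$t$ steps that were reached through gathering constraints. The expanded steps are *inner*, and the other steps that have been seen are *leaves*.

We call $R$ *treelike* if no step is seen twice, counting the steps of $R$ as seen from the start. For fixed $t$ and $|R|$, this fails with probability $O(1/k)$.

**Proposition 6.1.** *For every fixed $a\ge1$ there is a depth $t$ such that, for every set $R$ of fixed size,*
$$\mathbb E\big[e^{\lambda\overline\tau(R)};\ R\text{ treelike},\ \overline\tau(R)-\underline\tau(R)>\ell\big]\le C\ell^{-a}\Phi .$$
*The depth $t$ does not depend on $|R|$.*

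### 6.2 Repairing a Plan

Suppose that $R$ is treelike. Let $J$ be the number of steps seen, and let $\mathcal G$ be $\mathcal F$ with the inner steps deleted. To each level-$t$ step $v$ we attach a family of stars, called its *test*.

- Each separating constraint revealed by $v$ gives a star with that single constraint, in which a new centre of order 0 replaces $v$.
- For each gathering constraint revealed by $v$, we merge the children of $v$ in that constraint into one centre. Its list is the intersection of their lists, and it carries all the constraints that they revealed.

Stars ignore arrival times. Apart from their centres, they involve only leaves.

We shall have to give up some tests. Let $A$ be a set of level-$t$ steps. The steps of $A$ are *stuck*, and a step of level less than $t$ is stuck if it has at least two stuck children. If $|A|<2^t$, then no step of $R$ is stuck.

Let $\mathcal H_A$ be the part of $\mathcal F$ induced by the steps of $\mathcal G$, the stuck steps and their descendants. The steps of levels $0,\dots,t$ outside $\mathcal H_A$ are *open*. The tests of the open level-$t$ steps are *active*.

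**Lemma 6.2.** *Suppose that $|A|<2^t$ and that at least $J$ users are authorised for all the inner steps. If the active tests do not kill $\mathcal H_A$ at time $s$, then $R$ is free in $F_s$.*

*Proof.* Take a valid plan for $\mathcal H_A$ at time $s$ together with the active tests. Give each merged child the user of its centre. Only the open steps are now unassigned, and only constraints revealed by open steps remain to be checked.

We group the open steps as follows. A gathering constraint revealed by an open step of level less than $t$ has at most one stuck child, and its other children are open. If it has no stuck child, join its children into one group. If it has one, join all its other steps, including the parent.

Take the transitive closure of these joins. The explored constraints form a forest, so this creates no further identifications inside any scope. Next, merge the groups of the steps of $R$ according to the desired partition of $R$. These steps lie in different trees, so again no scope is affected.

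Give the groups distinct authorised users that are not used by any other step seen. A supply of $J$ users is enough. For the constraints revealed by open steps of level less than $t$, each separating one sees singletons and each gathering one sees one position against the rest.

Finally, let $v$ be an open step of level $t$. In each gathering constraint that it revealed, its children share a user and $v$ is alone. Each separating constraint that it revealed was satisfied with some user in place of $v$, and so is satisfied with $v$ alone. ∎

### 6.3 Proof of Proposition 6.1

Let $J_0=\lfloor c_1\log\ell\rfloor$, where the constant $c_1>0$ is so small that $C_1^{J_0}\le\ell$ and $p_0^{J_0}\ge\ell^{-1/4}$. We have $\overline\tau(R)\le\tau(\mathcal G)$. Given the exploration and the inner lists, (2) shows that the expectation of $e^{\lambda\tau(\mathcal G)}$ is at most $C_1^J\Phi$. This is at most $\ell\,\Phi$ when $J\le J_0$.

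**Exceptional events.** We first discard four events. If $t$ is large enough in terms of $a$, each contributes at most $C\ell^{-a}\Phi$.

1. *$J>J_0$.* The variable $J$ is dominated by the size of a bounded number of generations of a branching process whose offspring count is $q$ times a Poisson variable. All its exponential moments are therefore bounded, and $\mathbb E[C_1^J;J>J_0]\le C\ell^{-a}$. We assume $J\le J_0$ from now on.

2. *Fewer than $J_0$ users are authorised for all the inner steps.* The number of such users is a sum of independent indicators with mean at least $k^{1/4}$. This event has conditional probability at most $e^{-k^{1/4}/8}$.

3. *More than $2^{t-1}$ expansions each reveal more than $D$ constraints.* One expansion does so with conditional probability at most $C^D/D!\le\ell^{-1/(9q)}$. This event has probability at most $(J_0\ell^{-1/(9q)})^{2^{t-1}}$.

4. *For some $A$ with $|A|<2^t$, the time $s_A=\tau(\mathcal H_A)-\ell$ is at least $K_0$ and $\mathcal H_A$ is fragile at that time.* Number the children of each step by arrival time and position, so that every step of the forest has an address. There are at most $(\log\ell)^C$ possibilities for the set of addresses of the topmost stuck steps.

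   Fix one such set, explore without expanding the steps at these addresses, and delete the expanded steps. Conditionally on this exploration, what remains is a system. Lemma 5.1 applies to it whenever at most $J_0$ steps were deleted. Every $\mathcal H_A$ arises in this way, and $\overline\tau(R)\le\tau(\mathcal H_A)$. The contribution is thus at most $(\log\ell)^C\cdot2e^{-c\sqrt\ell}\,\ell\,\Phi$.

Let $A_1$ be the set of level-$t$ steps that have a child revealing more than $D$ constraints. Outside the third event, $|A_1|\le2^{t-1}$.

Suppose that $\overline\tau(R)-\underline\tau(R)>\ell$. Then $s_A>\underline\tau(R)$ whenever $|A|<2^t$, so $R$ is not free at time $s_A$. Outside the four events, Lemma 6.2 shows that the following event occurs.

> $\mathcal B$: for every $A\supseteq A_1$ with $|A|<2^t$, we have $s_A\ge K_0$, and at time $s_A$ the instance $\mathcal H_A$ is not fragile but is killed by the active tests.

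**Making the tests independent.** Condition on the inner steps, on the explored forest with its types and arrival times but without the names of its leaves, and on $\mathcal G$. The inner lists are independent, and the leaves are distinct uniformly random steps of $\mathcal G$.

Instead, choose the leaves of different constraints independently. They are then all distinct with probability at least $1/2$, so it suffices to bound the probability of $\mathcal B$ under this law, at the cost of a factor 2. For each $A$, the active tests now consist of independent stars, and they are independent of $\mathcal H_A$ and $s_A$.

**Spare tests.** Let $L=\lfloor\ell^{\beta/2}\rfloor$. We proceed in rounds, starting from $A_1$. In round $i$, provided that $|A_i|<2^t$, we draw $L$ independent *spare* copies of each active test, with new leaves and lists. In this round, killing refers to $\mathcal H_{A_i}$ at time $s_{A_i}$. If all the spares together kill, we abandon the process.

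On $\mathcal B$, a round is abandoned with conditional probability at most $2/3$. Indeed, the spares comprise at most $LJ_0\le\ell^\beta$ stars, each with at most $qD$ constraints, so Lemma 5.2 applies. They attach to the steps of $\mathcal G$ only, rather than to all steps of $\mathcal H_{A_i}$, but this changes the probability by $O(LJ_0^2/k)=o(1)$.

Suppose that $\mathcal B$ holds and the round is not abandoned. A *selection* takes one copy, original or spare, of each active test. The selection of all originals kills, and no selection of spares does. Choose a killing selection with the fewest originals, and let $X_i\ne\emptyset$ be the set of steps whose original tests it uses. By minimality, the following event occurs.

> $\mathcal E_i$: among the selections that use only spares outside $X_i$, at least one kills, and all those that kill use the originals throughout $X_i$.

Put $A_{i+1}=A_i\cup X_i$. There are at most $2^t$ rounds. So, on $\mathcal B$, the process is completed with probability at least $3^{-2^t}$, and then $\sum_i|X_i|\ge2^{t-1}$.

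**Counting.** Fix a possible sequence $X_1,X_2,\dots$, which determines the sets $A_i$ and the events $\mathcal E_i$. The original tests in $X_i$ are independent of $\mathcal H_{A_i}$ and of $\mathcal E_1,\dots,\mathcal E_{i-1}$.

For each step of $X_i$, its $L+1$ copies in round $i$ are exchangeable. There are $(L+1)^{|X_i|}$ ways to declare which copies are the originals, and $\mathcal E_i$ holds for at most one of them. Hence
$$\mathbb P(\mathcal E_i\mid\mathcal E_1,\dots,\mathcal E_{i-1})\le L^{-|X_i|}.$$

There are at most $(2J_0)^j$ sequences of total size $j$. Therefore
$$3^{-2^t}\,\mathbb P(\mathcal B)\le\sum_{j\ge2^{t-1}}\Big(\frac{2J_0}{L}\Big)^j\le2\Big(\frac{2J_0}{L}\Big)^{2^{t-1}} .$$
If $2^{t-2}\beta>a+2$, this gives $\mathbb P(\mathcal B)\le C\ell^{-a-1}$, uniformly in the conditioning. Multiplying by $e^{\lambda\tau(\mathcal G)}$ and averaging completes the proof. ∎

### 6.4 Allowing a Short Cycle

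An exceptional probability of $O(1/k)$ is too large for a variance bound. We reduce it to $O(1/k^2)$ using Lemma 4.1.

**Proposition 6.3.** *Let $H_0$ be either a single step with no constraints, or a single extra constraint present from time 0. Let $R_0$ be its set of steps. Then*
$$\mathbb E\big[e^{\lambda\tau(\mathcal F-R_0)};\ \tau(\mathcal F-R_0)-\tau(\mathcal F+H_0)>\ell\big]\le C(\ell^{-3}+k^{-2})\Phi .$$

*Proof.* Take $t$ from Proposition 6.1 with $a=3$. If $R_0$ is treelike, let $H=\emptyset$. Otherwise, let $H$ consist of the first constraint in which a step is seen again and the two exploration paths leading to it. Then $|H|\le2t+4$, and $H_0\cup H$ is connected and has a cycle.

Let $R$ be the set of steps of $H_0\cup H$, and let $\mathcal F'$ be $\mathcal F$ without the constraints of $H$. If $R$ is not treelike in $\mathcal F'$, the same construction supplies a second independent cycle.

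By a direct count, the expected number of sets of boundedly many constraints of $\mathcal F$ that form, with $H_0$, a connected graph with at least $i$ independent cycles is $O(k^{-i})$. Removing constraints can only increase $\tau(\mathcal F-R_0)$. So, by the Mecke formula and (2), the case of two or more cycles contributes $O(k^{-2})\Phi$.

In the remaining case, $H_0\cup H$ has at most one cycle and $R$ is treelike in $\mathcal F'$. By Lemma 4.1, some pattern on $R$ satisfies $H_0\cup H$. Computing $\underline\tau$ and $\overline\tau$ in $\mathcal F'$, we get
$$\underline\tau(R)\le\tau(\mathcal F+H_0)\le\tau(\mathcal F-R_0)\le\overline\tau(R).$$
Sum over the possible sets $H$ by the Mecke formula. Their total intensity is $1+O(1/k)$, and for each of them $\mathcal F'$ has the law of $\mathcal F$. Proposition 6.1 gives the bound $C\ell^{-3}\Phi$. ∎

## 7. Width and Order of the Phase Transition

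We now deduce Theorems 3.1 and 3.2.

### 7.1 Proof of Theorem 3.1

The system consists of $k$ independent coordinates. Coordinate $x$ holds the list of step $x$ and the constraints that have $x$ in their first position. The variable $\tau_{-x}=\tau(\mathcal F-x)$ does not depend on this coordinate.

Put $\Delta_x=\tau_{-x}-\tau\ge0$. For any bounded variables related in this way, the modified logarithmic Sobolev inequality (Boucheron, Lugosi, & Massart, 2013, Theorem 6.6) states that
$$\lambda\mathbb E[\tau e^{\lambda\tau}]-\Phi\log\Phi\le\sum_x\mathbb E\big[e^{\lambda\tau}(e^{\lambda\Delta_x}-\lambda\Delta_x-1)\big].$$
Since $1-(1+z)e^{-z}\le\min(z,1)^2$ for $z\ge0$, each summand is at most
$$\lambda^2\int_0^{\min(K,1/\lambda)}2\ell\;\mathbb E[e^{\lambda\tau_{-x}};\Delta_x>\ell]\,d\ell\le C\lambda^2\Phi .$$
Here we used Proposition 6.3, together with (2) for bounded $\ell$ and monotonicity for $\ell>k$.

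Dividing by $\lambda^2\Phi$ gives $\frac{d}{d\lambda}(\lambda^{-1}\log\Phi)\le Ck$. Hence $\log\mathbb Ee^{\lambda(\tau-\mathbb E\tau)}\le Ck\lambda^2$ for $0\le\lambda\le1$, and so
$$\operatorname{Var}\tau\le Ck,\qquad\mathbb P(\tau\ge\mathbb E\tau+y)\le e^{-cy^2/k}\quad(0\le y\le K).\tag{5}$$
By (1), we have $\mathbb ET=\mathbb E\tau+O(1)=\Theta(k)$ and $\operatorname{Var}T\le\operatorname{Var}\theta\le Ck$.

Given $T$, the time $\theta$ is a sum of $T$ independent unit exponentials. So, for $y\le k$, the event $T\ge\mathbb ET+y$ implies $\theta\ge\mathbb ET+y/2$, except with probability $e^{-cy^2/k}$. The tail bound for $T$ follows from (5) and Lemma 4.2.

For the remaining claims we follow Wilson (2002). Among the first $\lceil3K\rceil$ constraints, call one *isolated* if its scope meets no other scope. The numbers of isolated and non-isolated constraints have linear means and bounded differences. With probability $1-O(1/k)$, both are at least $ck$, and every $q$ steps have $q$ common users. Isolated constraints then have no effect on satisfiability.

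Condition on the lists and on the isolated and non-isolated subsequences. Their interleaving is uniform. The event $T=m$ requires a prescribed number of non-isolated constraints among the first $m$. For $K_0\le m\le2K$, this count is hypergeometric with variance $\Theta(k)$, so each value has probability $O(k^{-1/2})$. By Lemma 4.2, $T$ lies outside this range with probability $O(1/k)$. Thus $\mathbb P(T=m)\le Ck^{-1/2}$ for all $m$, which also gives $\operatorname{Var}T\ge ck$. ∎

### 7.2 Proof of Theorem 3.2

We take $\lambda=0$. The event that $2K_0<\theta\le K$ and $T\ge K_0$ fails with probability $O(1/k)$, so we may assume it.

**(a)** By monotonicity, it suffices to treat $j$ between a large constant and $K_0$. By symmetry, $\mathbb E\varphi_r(W_{T-j})$ is the probability that a fixed $r$-set $R$ is not free in $W_{T-j}$.

The last $j$ gaps between arrivals sum to more than $j/2$, except with probability $e^{-cj}$. If they do, and $R$ is not free in $W_{T-j}$, then $\overline\tau(R)-\underline\tau(R)>j/2$. Since $R$ is treelike with probability $1-O(1/k)$, Proposition 6.1 gives the claim.

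**(b)** Let $\tau'$ be the value of $\tau$ when one independent random constraint is added at time 0. Proposition 6.3 gives $\mathbb E(\tau-\tau')^2\le C$. For $K_0\le s<\tau$, we have $h(F_s)=\mathbb P(\tau'\le s\mid\mathcal F)$.

Let $h_\alpha$ be the fraction of type-$\alpha$ constraints that kill, so that $h=\sum_\alpha w_\alpha h_\alpha$. Apply (3) to each type. For any $y>0$,
$$
\begin{aligned}
\mathbb P(h^*\le\varepsilon,\ K_0<\theta\le K)
&=\mathbb E\int_{K_0}^{\tau}\sum_\alpha w_\alpha h_\alpha(F_s)\mathbf 1\{h_\alpha(F_s)\le\varepsilon\}\,ds\\
&\le\varepsilon y+\mathbb E(\tau-\tau'-y)_+\ \le\ \varepsilon y+C/y .
\end{aligned}
$$
Here we bounded the integrand by $\varepsilon$ during the last $y$ units of time, and by $h(F_s)$ before that. Take $y=\varepsilon^{-1/2}$.

**(c)** Let $j=\lceil k^{1/6}\rceil$. By Theorem 3.1, $\mathbb P(m<T\le m+j)\le Ck^{-1/3}$. If $T>m+j$, then $\varphi_r(W_m)\le\varphi_r(W_{T-j})$. Apply (a) with $a=2$. ∎

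## 8. The Role of the Users

In this section we compare different slices. The idea is that a plan depends essentially on only a bounded number of users, and that subexponentially many choices for them give almost no advantage. The tail bound (5) converts this approximate statement into one about exact satisfiability.

### 8.1 Cutting Blocks of Intermediate Size

**Lemma 8.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds w.h.p. for the constraints arriving by time $K$. For every partition of the steps, we can delete at most $3\varepsilon k$ steps and split what remains of each block of size at most $\delta k$ into parts of size at most $B=\lceil1/\varepsilon\rceil$, without changing the pattern on any surviving scope.*

*Proof.* For a set $X$ of $x$ steps, let $Z(X)=\sum_c(|T_c\cap X|-1)_+$. The numbers of constraints with exactly $i$ steps in $X$ are independent Poisson variables with means at most $Ck(x/k)^i$. Hence $\mathbb E(k/x)^{Z(X)}\le e^{Cx}$.

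By Markov's inequality and a union bound, the probability that some $x$-set has $Z(X)>(1+\varepsilon)x$ is at most $(C(x/k)^\varepsilon)^x$. For small $\delta$, the sum over $1\le x\le\delta k$ tends to zero. Assume that there is no such set.

In a block of size at most $\delta k$, join two steps if they share a scope. Splitting the block into components changes no pattern on a scope. Let $X$ be a component with more than $B$ steps. The incidence graph between $X$ and the constraints meeting it is connected, and its number of independent cycles is
$$Z(X)-|X|+1\le\varepsilon|X|+1\le2\varepsilon|X|.$$
Deleting at most $2\varepsilon|X|$ steps makes it a forest.

Root each tree at a step. Repeatedly delete a lowest step whose subtree has at least $B$ steps, and set its descendants aside. This takes at most $|X|/B$ more deletions and leaves components with fewer than $B$ steps. Summing over all $X$ proves the lemma. ∎

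### 8.2 Proof of Theorem 3.3

Consider two models satisfying the hypotheses, with clipped times $\tau^{(1)}$ and $\tau^{(2)}$. By (1) and symmetry, it suffices to rule out that $\mathbb E\tau^{(2)}\ge\mathbb E\tau^{(1)}+2\eta k$ for a fixed $\eta>0$ and infinitely many $k$.

Suppose this holds, and put $s=\mathbb E\tau^{(1)}+\eta k$. By (5), $F^{(2)}_s$ is satisfiable w.h.p., whereas
$$\mathbb P(F_s^{(1)}\text{ is satisfiable})\le e^{-c\eta^2k}.\tag{6}$$

Fix a small $\varepsilon>0$, take $\delta$ and $B$ from Lemma 8.1, and let $g=\lceil1/\delta\rceil$. A *sketch* for distinct users $u_1,\dots,u_g$ is a pattern that satisfies all the constraints and has the following form. It has $g$ labelled, possibly empty, blocks, and $u_i$ is authorised for every step of the $i$th one. All its other blocks have size at most $B$. Let $Y$ be the least number of steps that must be deleted from $F_s$ for such a sketch to exist.

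Changing coordinate $x$ of Section 7.1 changes $Y$ by at most 1, since step $x$ can be deleted. The bounded differences inequality (Boucheron et al., 2013, Theorem 6.2) gives
$$\mathbb P(|Y-\mathbb EY|\ge\varepsilon k)\le2e^{-2\varepsilon^2k}.\tag{7}$$

In model 2, apply Lemma 8.1 to the pattern of a valid plan. At most $g$ blocks exceed $\delta k$, and they keep their users. So, w.h.p., some $g$-tuple of users has $Y\le3\varepsilon k$. There are only $e^{o(k)}$ tuples, and $Y$ has the same law for each. Thus (7) implies $\mathbb EY\le4\varepsilon k$.

For a fixed tuple, $Y$ depends on no other users. Couple the two models so that the constraints agree and the authorisations of these $g$ users differ at $o(k)$ steps in expectation. It follows that, in model 1, $\mathbb EY\le5\varepsilon k$, and hence $Y\le6\varepsilon k$ w.h.p. Also w.h.p., all degrees are at most $\log k$.

Let $j=\lfloor6\varepsilon k\rfloor$. By averaging, there is a fixed $j$-set $X$ such that, with probability at least $\frac12\binom kj^{-1}$, the instance $F^{(1)}_s-X$ has a sketch and degrees at most $\log k$. Independently, no constraint meets $X$ with probability at least $e^{-Cj}$. In that case we add the steps of $X$ to the sketch as singletons.

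The authorisations of the other users have not been examined. With conditional probability at least $1/2$, every unlabelled block has at least $k^{1/3}$ of them authorised for all its steps. A block shares constraints with at most $qB\log k$ other blocks. So we can assign users greedily, preserving the pattern on every scope. Hence
$$\mathbb P(F_s^{(1)}\text{ is satisfiable})\ge\tfrac14\binom kj^{-1}e^{-Cj}\ge e^{-C\varepsilon\log(1/\varepsilon)k},$$
where $C$ does not depend on $\varepsilon$. For small $\varepsilon$, this contradicts (6). ∎

### 8.3 Proof of Corollary 3.4

Give each user–step pair an independent uniform label in $[0,1]$. Let a user of size $d$ in the generator take its $d$ steps with the smallest labels. Choose $\eta\to0$ with $\eta\ge k^{-1/4}$ and $\eta^2k/\log n\to\infty$. By Chernoff bounds, the following hold w.h.p.

- Every user is authorised only for steps with labels at most $1/2+\eta$.
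- At least $\sqrt k$ users have size at least $(1/2-\eta)k$, and each of them is authorised for all steps with labels at most $1/2-2\eta$.

The sizes are independent of the labels. So the generator's lists lie, w.h.p., between those of two models covered by Theorem 3.3 with $p=1/2$. In both models, Theorems 3.1 and 3.3 give $T=(1+o(1))\mu_k(1/2)$ in probability.

Finally, extract the generator's constraints from an i.i.d. sequence by taking the first $e$, $\gamma$ and $\gamma$ of the three types, skipping repetitions where required. In the first case of the corollary, they lie w.h.p. among the first $(1-\varepsilon/2)\mu_k(1/2)$ terms. In the second case, they include w.h.p. the first $(1+\varepsilon/2)\mu_k(1/2)$ terms. Monotonicity completes the proof. ∎

## 9. Conclusion

We studied random workflows with separating and gathering constraints and independent authorisations. Their PT has a window of width $\Theta(\sqrt k)$ and is of first order, with bounds that are uniform over all $n\ge\sqrt k$.

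The results also bear on the design of experiments. Slices such as $n=10k$ and $n=100k$ probe asymptotically the same threshold, and a change of order $k$ in its position requires exponentially many users. Forced variables should be measured at the last satisfiable instance of each run, because in our model their fraction at the 50% point tends to zero.

### 9.1 Future Directions

We have not shown that $\mu_k(p)/k$ converges. Nor have we described how the threshold moves when $n=e^{\nu k}$ and $\nu$ increases.

Theorem 3.2(b) yields forced $M$-variables when the fatal constraint is not-equals. In the other cases it yields forced relations on larger sets of steps, and we do not know whether many forced pairs must accompany them.

Our process increases all constraint counts in proportion. It would be useful to treat a growing number of not-equals constraints with the other counts held fixed. It would also be useful to find out how many equals constraints can be added before the order of the PT changes.

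## Appendix A. Proof of Lemma 4.2

**Early times.** A connected graph with two independent cycles contains a path with two further edges between its vertices. In the incidence graph at time $2K_0$, the expected number of paths containing $j$ constraints is at most $Ck(Cc_0)^j$. Each further edge contributes a factor $O(j^2/k)$. For small $c_0$, the sum over $j$ is $O(1/k)$. So Lemma 4.1 provides a satisfying pattern with probability $1-O(1/k)$.

With probability $1-O(1/k)$, all degrees are at most $\log k$, and every set of at most $q$ steps has at least $k^{1/3}$ common users. Assign users to the blocks greedily, giving different users to blocks that share a constraint. The resulting plan is valid.

**Late times.** Here we ignore the lists. Let $\delta=1/(4q^4)$. If $C_0$ is large then, except with probability $e^{-ck}$, at least $2k$ constraints of a type that forbids the pattern of singletons arrive by time $K$.

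Suppose that a pattern satisfies these and has no block larger than $\delta k$. Its blocks can be merged into at most $2/\delta$ classes of size at most $2\delta k$, and each of the $2k$ scopes has two steps in one class. Such a partition into classes exists with probability at most
$$(2/\delta)^k(q^2\delta)^{2k}=2^{-k}.$$

Now take a type $\alpha$ that forbids the one-block pattern. The probability that some set of at least $\delta k$ steps contains no scope of this type is at most $2^k\exp(-w_\alpha\delta^qK/2)$. This is at most $2^{-k}$ for large $C_0$. Hence, with probability at least $1-e^{-ck}$, no pattern satisfies all the constraints arriving in $[0,K]$. The same holds independently in each later interval of length $K$. ∎

## References

Achlioptas, D., & Friedgut, E. (1999). A sharp threshold for $k$-colorability. *Random Structures & Algorithms, 14*(1), 63–70.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

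Carenini, G. (2026). Report TR26-229. *Electronic Colloquium on Computational Complexity*.

Cheeseman, P., Kanefsky, B., & Taylor, W. M. (1991). Where the really hard problems are. In *Proceedings of IJCAI'91*, pp. 331–337.

Cohen, D., Crampton, J., Gagarin, A., Gutin, G., & Jones, M. (2014). Iterative plan construction for the workflow satisfiability problem. *Journal of Artificial Intelligence Research, 51*, 555–577.

Culberson, J., & Gent, I. (2001). Frozen development in graph coloring. *Theoretical Computer Science, 265*(1–2), 227–264.

Friedgut, E. (1999). Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain. *Journal of the American Mathematical Society, 12*(4), 1017–1054.

Gamarnik, D. (2026). The satisfiability conjecture for random $k$-SAT formulas. Human-friendly exposition of the recent OpenAI resolution. arXiv:2611.10139.

Hatami, H., & Molloy, M. (2008). Sharp thresholds for constraint satisfaction problems and homomorphisms. *Random Structures & Algorithms, 33*(3), 310–332.

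Istrate, G., Boettcher, S., & Percus, A. G. (2005). Spines of random constraint satisfaction problems: Definition and connection with computational complexity. *Annals of Mathematics and Artificial Intelligence, 44*(4), 353–372.

Janson, S., & Thomason, A. (2008). Dismantling sparse random graphs. *Combinatorics, Probability and Computing, 17*(2), 259–264.

Karapetyan, D., Parkes, A. J., Gutin, G., & Gagarin, A. (2019). Pattern-based approach to the workflow satisfiability problem with user-independent constraints. *Journal of Artificial Intelligence Research, 66*, 85–122. arXiv:1604.05636.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Monasson, R., Zecchina, R., Kirkpatrick, S., Selman, B., & Troyansky, L. (1999). Determining computational complexity from characteristic 'phase transitions'. *Nature, 400*, 133–137.

OpenAI (2026a). A limiting satisfiability threshold for every fixed clause size. Preprint, github.com/openai/math.

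OpenAI (2026b). Variance of the random $k$-SAT hitting time. Preprint, github.com/openai/math.

OpenAI (2026c). Linear variance of the random 3-SAT hitting time. Preprint, github.com/openai/math.

Park, J., & Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society, 37*(1), 235–243.

Wang, Q., & Li, N. (2010). Satisfiability and resiliency in workflow authorization systems. *ACM Transactions on Information and System Security, 13*(4), 40:1–40:35.

Wilson, D. B. (2002). On the critical exponents of random $k$-SAT. *Random Structures & Algorithms, 21*(2), 182–195.

Xu, K., & Li, W. (2000). Exact phase transitions in random constraint satisfaction problems. *Journal of Artificial Intelligence Research, 12*, 93–103.

Zakharov, P. (2026). Threshold existence for random NAE-$k$-SAT and random hypergraph 2-colourability. arXiv:2611.01338.
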